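\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\M}[1]{\mathcal{M}_{#1}}
\newcommand{\CC}[1]{\mathbb{C}^{#1}}
\newcommand{\dout}{d_{\operatorname{out}}}
\newcommand{\denv}{d_{\operatorname{env}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
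\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The dimension threshold for positive quantum capacity]{The exact dimension threshold for almost sure positivity of quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Haar-random quantum channel is known to have positive quantum capacity almost surely when its environment is smaller than its output. We determine exactly how large the environment may be. If the input dimension $d$ and the output dimension $\dout$ are at least three, the quantum capacity is almost surely positive if and only if $\denv\leq d+\dout-2$. If the smaller of $d$ and $\dout$ is two, the bound is $d+\dout-3$. The private capacity has the same threshold: above it, both capacities vanish on a non-empty open set of channels. The proof rests on a test that examines kernels of the outputs of a single copy of the channel, but yields a code on many copies. Many copies can be necessary even for typical channels. For any $n$, any fixed $\dout\geq 20000\,n^2$, and $d=2\denv\to\infty$, the capacity is almost surely positive, while the coherent information of $n$ copies is exactly zero with probability tending to one. These channels pass the kernel test of Singh and Datta for up to $n$ copies and fail it for some larger number, which answers a question of those authors.
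\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The first thing one would like to know about a noisy quantum channel $\Phi$ is whether it can carry quantum information at all. By the coding theorem of Lloyd, Shor and Devetak \cite{Llo97,Sho02,Dev05}, its \emph{quantum capacity} is
\begin{equation}\label{eq:Q}
\Q(\Phi)=\sup_{n}\frac{\Q^{(1)}(\Phi^{\otimes n})}{n},\qquad
\Q^{(1)}(\Phi):=\max_\rho I_c(\rho;\Phi),\qquad
I_c(\rho;\Phi):=S[\Phi(\rho)]-S[\Phi_c(\rho)].
\end{equation}
Here $S$ is the von Neumann entropy and $\Phi_c$ is a complementary channel, which describes what the environment receives. No fixed number of copies decides whether $\Q(\Phi)>0$. This was shown by Cubitt et al.\ \cite{CEM15} with specially built channels, and recently by Bhalerao et al.\ \cite{BLL26} for qubit depolarizing channels near their noise threshold. The known reasons for zero capacity have also multiplied, and now go beyond anti-degradability and positivity of the partial transpose \cite{ZW26a,Wu26}.

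Siddhu \cite{Sid21} and Singh and Datta \cite{SD22a} found that positivity can nevertheless often be read off from three integers: the input dimension $d$, the output dimension $\dout$, and the environment dimension $\denv$. Their method perturbs a pure input $\proj\psi$. If $K_\psi$ and $K_\psi^c$ are the projections onto $\ker\Phi(\proj\psi)$ and $\ker\Phi_c(\proj\psi)$, the main theorem of \cite{SD22a} states that
\begin{equation}\label{eq:SD}
\Q^{(1)}(\Phi)=0\quad\Longrightarrow\quad
\Tr[K_\psi\Phi(\sigma)]\leq\Tr[K^c_\psi\Phi_c(\sigma)]\quad\text{for all states }\proj\psi\text{ and }\sigma.
\end{equation}
We call the right-hand side the \emph{kernel test}. The inequality $\denv<\dout$ does not force positive capacity for every channel \cite{CRS08}. It does so for almost every channel, as Singh and Datta deduced from the kernel test in \cite{SD22b}. There they asked what happens for a random channel whose environment is at least as large as its output.

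Our main result finds all the dimensions in which the capacity is almost surely positive. It also covers the private capacity $\Pc(\Phi)\geq\Q(\Phi)$. Define
\begin{equation}\label{eq:kstar}
k_*(d,\dout):=\begin{cases} d+\dout-2 &\text{if }\min\{d,\dout\}\geq3,\\ d+\dout-3&\text{if }\min\{d,\dout\}=2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $d,\dout\geq2$ and $d\leq\dout\denv$. For an isometry $V:\CC d\to\CC{\dout}\otimes\CC{\denv}$, let $\Phi(X)=\Tr_{\operatorname{env}}(VXV^\dagger)$.
\begin{itemize}
\item If $\denv\leq k_*(d,\dout)$, then $\Pc(\Phi)\geq\Q(\Phi)>0$ for Haar-almost every $V$.
\item If $\denv>k_*(d,\dout)$, then $\Pc(\Phi)=\Q(\Phi)=0$ for all $V$ in a non-empty open set, and hence with positive probability.
\end{itemize}
\end{theorem}

Thus the environment should be compared with the \emph{sum} of the input and output dimensions. For $d\geq3$, almost every channel on $\M d$ with $2d-2$ Kraus operators transmits quantum information, and this fails for $2d-1$. The range covered by \cite{SD22b} ends at $d-1$. When the input is large, the environment can exceed the output by an arbitrarily large factor.

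In \cite{SD22a,SD22b}, positivity is always witnessed by one copy of the channel. Our second result shows that no argument using a fixed number of copies could prove Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:many}
Fix $n\in\mathbb N$ and $\dout\geq20000\,n^2$, and let $\Phi$ be a Haar-random channel with $d=2\denv$. Then $\Q(\Phi)>0$ almost surely, whereas
\[
\operatorname{Prob}\big[\Q^{(1)}(\Phi^{\otimes j})=0\text{ for all }j\leq n\big]\longrightarrow1\qquad\text{as }\denv\to\infty.
\]
\end{theorem}

In these dimensions, the behaviour found in \cite{CEM15,BLL26} needs neither a special construction nor a tuned noise parameter. It is the typical behaviour.

The number $d+\dout-2$ is the dimension of the projective variety of product vectors, and it is familiar from the study of entangled subspaces and low-rank PPT states \cite{Par04,LMS10}. When $\denv$ does not exceed it, some pure input has a singular output. The corresponding kernel may be much smaller than that of the environment, so we do not compare the two. Instead, we use the receiver's kernel to turn many copies of $\Phi$ into an erasure channel with a small but fixed success probability. This erasure channel then activates further copies of $\Phi$. Above the threshold, we construct a channel with zero capacity and show that the reason for its incapacity survives every small perturbation.

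Several earlier ideas enter the proof. Activation of a private channel by an erasure channel is due to Smith and Yard \cite{SY08}. Very lossy erasure channels were used for this purpose in \cite{BOS12}, and the repetition code that we use follows \cite{CEM15}. Letting copies of a channel play the role of its own erasure helper is also the strategy of \cite{BLL26}, where the helper comes from a mixed input with zero coherent information. Our erasure simulation is a one-excitation relative of the Gaussian limits of qubit channels in \cite{ABL26}. Activation of \emph{private} capacity by erasure channels was found for particular channels in \cite{ZW26b,UHE26}, and we follow \cite{ZW26b} in placing a weak signal on a mixed background.

We also obtain the following consequences.
\begin{itemize}
\item If all three dimensions are at least three, a random channel and its complement both have positive quantum capacity almost surely if and only if $|\dout-\denv|\leq d-2$; see Corollary~\ref{cor:both}.
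\item The same threshold $k_*$ decides when a random bipartite state of given rank is almost surely one-way distillable; see Corollary~\ref{cor:states}.
\item In a range of dimensions, the channels that are transpose degradable but not degradable have positive measure; see Corollary~\ref{cor:transpose}.
\item There are channels $\Phi$ such that $\Phi^{\otimes j}$ passes the kernel test exactly when $j\leq m$, with $m$ finite and arbitrarily large. Such examples were requested in \cite{SD22a}; see Theorem~\ref{thm:hierarchy}.
\end{itemize}

All our results concern positivity, and we give no useful lower bound on the rates. Above the threshold, we show that zero capacity has positive probability, but we do not estimate that probability.

\section{Prerequisites}\label{sec:pre}

We write $\M d$ for the $d\times d$ complex matrices, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. Logarithms are to base two, and $h$ is the binary entropy. From now on we abbreviate
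\[
b:=\dout,\qquad k:=\denv,\qquad A:=\CC d,\qquad B:=\CC b,\qquad E:=\CC k .
\]
An isometry $V=\sum_iA_i\otimes\ket i:A\to B\otimes E$ defines the complementary channels
\[
\Phi(X)=\Tr_E(VXV^\dagger)=\sum_iA_iXA_i^\dagger\qquad\text{and}\qquad\Phi_c(X)=\Tr_B(VXV^\dagger).
\]
The adjoint of $\Phi$ is denoted by $\Phi^*$. A \emph{Haar-random channel of type $(d,b,k)$} is obtained by drawing $V$ from the unitarily invariant probability measure. We always assume $d,b\geq2$ and $d\leq bk$. Such a $V$ can be realized as
\begin{equation}\label{eq:ginibre}
V=GT,\qquad T:=(G^\dagger G)^{-1/2},
\end{equation}
where $G:A\to B\otimes E$ has independent, identically distributed, centred complex Gaussian entries.

For a positive semi-definite $Y$, not necessarily of unit trace, put $S(Y)=-\Tr(Y\log Y)$. The \emph{Holevo quantity} of an ensemble $\{p_x,Y_x\}$ is $S(\sum_xp_xY_x)-\sum_xp_xS(Y_x)$. We write $\chi(Y_+,Y_-)$ for that of an equiprobable pair. By strict concavity, $\chi(Y_+,Y_-)>0$ unless $Y_+=Y_-$. The \emph{private information} $\Pc^{(1)}(\Phi)$ is the supremum, over input ensembles, of the Holevo quantity after $\Phi$ minus that after $\Phi_c$. The private capacity is $\Pc(\Phi)=\sup_n\Pc^{(1)}(\Phi^{\otimes n})/n$, and it is at least $\Q(\Phi)$ \cite{Dev05,CWY04}.

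A channel is \emph{anti-degradable} if $\Phi=\cN\circ\Phi_c$ for some channel $\cN$. It is \emph{transpose anti-degradable} if $\top\circ\Phi=\cN\circ\Phi_c$ for some channel $\cN$, where $\top$ is the transpose map \cite{BDHM10,SD22a}. The complements of such channels are called \emph{degradable} and \emph{transpose degradable}, respectively. Both properties pass to tensor powers. The Holevo quantity is invariant under transposition and does not increase under channels, so either kind of anti-degradability gives $\Pc(\Phi)=\Q(\Phi)=0$. A channel is \emph{more capable} if $\Q(\Phi_c)=0$.

The \emph{erasure channel} on $\M D$ with \emph{success} probability $q$ is
\[
\cE_{q,D}(X)=qX\oplus(1-q)\Tr(X)\proj{\perp}.
\]
Its complement is $\cE_{1-q,D}$. We will use the following known facts.

\begin{itemize}
\item[(F1)] \emph{Private codes} \cite{Dev05,CWY04}. Suppose $\Pc^{(1)}(\Lambda)>0$ and $\delta>0$. Then, for some $n$, there are input states $\rho_0,\rho_1$ of $\Lambda^{\otimes n}$ with $\|\Lambda_c^{\otimes n}(\rho_0-\rho_1)\|_1\leq\delta$, and a measurement of the output that identifies each of them with error probability at most $\delta$.
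\item[(F2)] \emph{Quantum codes} \cite{BKN00,Dev05,KSW08}. Suppose $\Q(\Lambda)>0$, $D\in\mathbb N$ and $\delta>0$. Then, for some $n$, there is an isometry $U$ from $\CC D$ into the input of $\Lambda^{\otimes n}$ such that $X\mapsto\Lambda_c^{\otimes n}(UXU^\dagger)$ is within $\delta$ of a constant channel in diamond norm.
\item[(F3)] \emph{Two bases.} Let $\Lambda$ have a qubit input. Suppose that the pairs $\{\ket0,\ket1\}$ and $\{\ket+,\ket-\}$ can each be distinguished at the output with average error at most $p\leq1/2$. Then $I_c(\iden/2;\Lambda)\geq1-2h(p)$. This is the uncertainty relation of \cite{BCC10} combined with Fano's inequality.
\item[(F4)] \emph{Audenaert's bound} \cite{Aud14}. The Holevo quantity of two states $\alpha,\beta$ with probabilities $1-\epsilon,\epsilon$ is at most $\frac12h(\epsilon)\|\alpha-\beta\|_1$.
\end{itemize}

\section{Main results}\label{sec:main}

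Our test consists of two conditions on a single copy of $\Phi$, one for heralding and one for secrecy.
\begin{itemize}
\item[(H)] There are unit vectors $\psi,\phi\in A$ such that $K_\psi\,\Phi(\kb\phi\psi)\neq0$.
\item[(S)] There are a finite-dimensional space $R$, a state $\sigma$ on $R\otimes A$, and a Hermitian operator $X$ on $R\otimes A$ such that
\[
K\,(\id\otimes\Phi)(X)\,K\neq0\qquad\text{and}\qquad K^c\,(\id\otimes\Phi_c)(X)\,K^c=0 .
\]
Here $K$ and $K^c$ are the projections onto the kernels of $(\id\otimes\Phi)(\sigma)$ and $(\id\otimes\Phi_c)(\sigma)$.
\end{itemize}
In contrast to the kernel test, neither condition asks for one number to exceed another. This is what allows them to be checked by counting dimensions. They lead to a code in three steps:
\begin{itemize}
\item Condition (H) lets many copies of $\Phi$ imitate an erasure channel of any dimension, with a success probability that does not depend on that dimension.
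\item If $R$ is sent through such an erasure channel, condition (S) gives positive private information.
\item Further erasure channels convert private information into coherent information.
\end{itemize}
These steps are the next three lemmas. They are proved in the Methods sections~\ref{meth:erasure}--\ref{meth:shield}.

\begin{lemma}\label{lem:erasure}
If $\Phi$ satisfies \textup{(H)}, there is $q\in(0,1]$ with the following property. For every $D$, the channel $\cE_{q,D}$ is a limit of channels of the form $X\mapsto\mathcal D[\Phi^{\otimes n}(UXU^\dagger)]$, where $n\in\mathbb N$, $U$ is an isometry and $\mathcal D$ is a channel.
\end{lemma}

\begin{lemma}\label{lem:private}
If $\Phi$ satisfies \textup{(S)}, then $\Pc^{(1)}(\cE_{q,\dim R}\otimes\Phi)>0$ for every $q\in(0,1]$.
\end{lemma}

\begin{lemma}\label{lem:shield}
If $\Pc^{(1)}(\Lambda)>0$ and $q\in(0,1]$, then $\Q^{(1)}\big((\cE_{q,D}\otimes\Lambda^{\otimes n})^{\otimes N}\big)>0$ for some $D,n,N$.
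\end{lemma}

\begin{theorem}\label{thm:test}
Every channel that satisfies \textup{(H)} and \textup{(S)} has positive quantum capacity.
\end{theorem}
\begin{proof}
Take $q$ from Lemma~\ref{lem:erasure}. By Lemma~\ref{lem:private}, we can apply Lemma~\ref{lem:shield} to $\Lambda=\cE_{q,\dim R}\otimes\Phi$. This gives a finite tensor product, of copies of $\Phi$ and of erasure channels with success probability $q$, whose coherent information is positive. In fixed dimensions the coherent information is continuous in the channel. It therefore stays positive when each erasure channel is replaced by a close enough approximation from Lemma~\ref{lem:erasure}. The resulting channel is a tensor power of $\Phi$, preceded by an isometry and followed by a channel. By data processing, that tensor power has positive coherent information.
\end{proof}

We next derive (S) from a property of the Kraus operators. Let $R=\CC b$ and $\ket\Omega=\sum_\beta\ket\beta\ket\beta\in R\otimes B$, and put
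\begin{equation}\label{eq:kappa}
\kappa_i:=\sum_\beta\ket\beta\otimes A_i^\dagger\ket\beta,\qquad
\cK:=\operatorname{span}\{\kappa_i\}\subseteq R\otimes A,\qquad
J:=\sum_i\proj{\kappa_i}=(\id\otimes\Phi^*)(\proj\Omega).
\end{equation}
We regard an element of $R\otimes A$ as a list of $b$ vectors in $A$. An \emph{array} is a $b\times b$ table $t=(t_{\alpha\beta})$ of vectors in $A$. Its rows $t_{\alpha\bullet}$ and its columns $t_{\bullet\beta}$ then lie in $R\otimes A$. For any subspace $\cK\subseteq R\otimes A$, define
\begin{align*}
\cK^{(2)}&:=\{t:\text{every row and every column of }t\text{ lies in }\cK\},\\
\cL(\cK)&:=\operatorname{span}\Big\{\sum_\beta\kb{t_{\bullet\beta}}{t'_{\bullet\beta}}\;:\;t,t'\in\cK^{(2)}\Big\}.
\end{align*}
The space $\cL(\cK)$ is closed under adjoints, and $\dim\cL(\cK)\leq(\dim\cK^{(2)})^2$.

\begin{proposition}\label{prop:kraus}
If $J\notin\cL(\cK)$, then $\Phi$ satisfies \textup{(S)}.
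\end{proposition}
\begin{proof}
If $\cK$ were all of $R\otimes A$, then $\cL(\cK)$ would contain every operator. So we can let $\sigma$ be the normalized projection onto $\cK^\perp$. Let $X$ be the component of $J$ orthogonal to $\cL(\cK)$. It is Hermitian and non-zero. Since $\Tr(\sigma J)=0$, the vector $\Omega$ lies in the range of $K$. Moreover,
\[
\bra\Omega(\id\otimes\Phi)(X)\ket\Omega=\Tr(XJ)=\|X\|_2^2>0 .
\]
This gives the first half of (S).

To $u=\sum_iu_i\otimes\ket i\in R\otimes E$, associate the array $t(u)_{\alpha\beta}=\sum_i\langle\alpha|u_i\rangle A_i^\dagger\ket\beta$. Its rows are linear combinations of the $\kappa_i$. Its column $\beta$ is $(\iden_R\otimes V^\dagger)(u_{RE}\otimes\ket\beta_B)$. Therefore
\begin{equation}\label{eq:columns}
(\id\otimes\Phi_c^*)(\kb u{u'})=\sum_\beta\kb{t(u)_{\bullet\beta}}{t(u')_{\bullet\beta}} .
\end{equation}
Suppose $u$ lies in the range of $K^c$. Taking $u'=u$ and pairing with $\sigma$ shows that every column of $t(u)$ lies in $\cK$, so $t(u)\in\cK^{(2)}$. Hence, for all $u,u'$ in the range of $K^c$, the operator in Eq.~\eqref{eq:columns} belongs to $\cL(\cK)$. This gives $\bra{u'}(\id\otimes\Phi_c)(X)\ket u=0$, as required.
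\end{proof}

For a given $k$-dimensional $\cK$, the operator $J$ has $k^2$ real parameters. The next lemma shows that $\cL(\cK)$ is usually too small to accommodate them.

\begin{lemma}\label{lem:arrays}
Let $d,b\geq2$ and $1\leq k<db/2$. For almost all $\kappa_1,\ldots,\kappa_k\in R\otimes A$, these vectors are linearly independent and their span $\cK$ satisfies $\dim\cK^{(2)}<k$.
\end{lemma}
\begin{proof}
See the Methods section~\ref{meth:arrays}.
\end{proof}

\begin{proposition}\label{prop:generic}
A Haar-random channel of type $(d,b,k)$ almost surely satisfies \textup{(H)} if $k\leq d+b-2$, and almost surely satisfies \textup{(S)} if $2k<db$.
\end{proposition}
\begin{proof}
In terms of Kraus operators, (H) says that there are $\psi,\phi\in A$ and $v,w\in B$ with
\begin{equation}\label{eq:H}
\bra wA_i\ket\psi=0\ \text{ for all }i,\qquad\text{and}\qquad\sum_i\bra wA_i\ket\phi\,\overline{\bra vA_i\ket\psi}\neq0 .
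\end{equation}
This condition and the condition $J\notin\cL(\cK)$ make sense for any $k$-tuple of $b\times d$ matrices. Both are unchanged if all the matrices are multiplied on the right by the same invertible matrix. By Eq.~\eqref{eq:ginibre} and Proposition~\ref{prop:kraus}, it suffices to verify them for Lebesgue-almost every tuple $G=(G_1,\ldots,G_k)$.

For an invertible $g\in\M k$, let $(gG)_i=\sum_jg_{ij}G_j$. We will show that, for almost every $G$, the relevant condition holds for $gG$ for almost every $g$. This is enough. Indeed, the set $\mathcal B$ of tuples violating the condition is semialgebraic, hence measurable. Fubini's theorem then shows that $g^{-1}\mathcal B$ is a null set for some $g$, and so $\mathcal B$ is a null set. Below we use that the matrices $g^\dagger g$ span $\M k$, and that a non-zero polynomial in the entries of $g$ and $\bar g$ is non-zero almost everywhere.

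Let $k\leq d+b-2$. For almost every $G$, the $G_i$ have no common kernel, and their ranges span a space $B_0$ of dimension $b_0=\min\{b,dk\}$. For either value of $b_0$ we have $k\leq d+b_0-2$. The product vectors $\psi\otimes\bar w$ with $\psi\in A$ and $w\in B_0$ form a projective variety of dimension $d+b_0-2$. This variety meets every linear subspace of codimension at most $k$. Hence there are non-zero $\psi\in A$ and $w\in B_0$ with $\bra wG_i\ket\psi=0$ for all $i$. The same equations hold for $gG$. We can choose $\phi$ and $v$ such that the vectors $x=(\bra wG_i\ket\phi)_i$ and $y=(\bra vG_i\ket\psi)_i$ are non-zero. For the tuple $gG$, the sum in Eq.~\eqref{eq:H} equals $\bra yg^\dagger g\ket x$, which is non-zero for almost every $g$.

Now let $2k<db$, and let $G$ satisfy the conclusion of Lemma~\ref{lem:arrays}. Replacing $G$ by $gG$ leaves $\cK$ unchanged and replaces $J$ by
\[
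J_g=\sum_{j,l}(g^\dagger g)_{jl}\kb{\kappa_j}{\kappa_l}.
\]
These operators span a space of dimension $k^2>\dim\cL(\cK)$. Hence $J_g\notin\cL(\cK)$ for almost every $g$.
\end{proof}

The last ingredient handles the other side of the threshold.

\begin{proposition}\label{prop:open}
Let $d,b\geq2$.
\begin{itemize}
\item If $k\geq d+b-1$, there is a non-empty open set of isometries $A\to B\otimes E$ whose channels are transpose anti-degradable.
\item If $\min\{d,b\}=2$ and $k=d+b-2$, there is a non-empty open set of isometries $A\to B\otimes E$ whose channels are anti-degradable.
\end{itemize}
\end{proposition}
\begin{proof}
See the Methods section~\ref{meth:open}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $db-2(d+b-2)=(d-2)(b-2)$. So $k\leq k_*(d,b)$ implies both $k\leq d+b-2$ and $2k<db$. Proposition~\ref{prop:generic} and Theorem~\ref{thm:test} then give $\Q(\Phi)>0$ almost surely. Every $k>k_*(d,b)$ is covered by Proposition~\ref{prop:open}, and the channels there have $\Pc(\Phi)=\Q(\Phi)=0$. Finally, non-empty open sets have positive Haar measure.
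\end{proof}

\section{Applications}\label{sec:app}

\subsection{A channel and its complement}

The complement of a Haar-random channel of type $(d,b,k)$ is Haar-random of type $(d,k,b)$. Applying Theorem~\ref{thm:main} to both channels gives the following.

\begin{corollary}\label{cor:both}
Let $\Phi$ be Haar-random of type $(d,b,k)$ with $k\geq2$.
\begin{itemize}
\item $\Phi$ is more capable with positive probability if and only if $b>k_*(d,k)$.
\item If $d,b,k\geq3$, then $\Q(\Phi)$ and $\Q(\Phi_c)$ are both almost surely positive if and only if $|b-k|\leq d-2$.
\item If $b=k$, then $\Q(\Phi)$ and $\Q(\Phi_c)$ are both almost surely positive if and only if $d\geq3$.
\end{itemize}
\end{corollary}

The last item settles the case of equal output and environment dimensions, in which the result of \cite{SD22b} applies to neither channel.

\subsection{One-way distillation of random states}

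Draw a uniformly random pure state on $A\otimes B\otimes E$ and let $\rho_{AB}$ be its marginal. Singh and Datta showed that $\rho_{AB}$ is almost surely distillable with one-way communication from $A$ to $B$ when $k<b$ \cite{SD22c}. The exact range is as follows.

\begin{corollary}\label{cor:states}
Let $d,b\geq2$ and $d\leq bk$. The one-way distillable entanglement of $\rho_{AB}$ is almost surely positive if and only if $k\leq k_*(d,b)$.
\end{corollary}
\begin{proof}
Realize the pure state as a multiple of $\sum_\alpha\ket\alpha\otimes G\ket\alpha$, and let $\Phi$ be the channel of $V=GT$ from Eq.~\eqref{eq:ginibre}. Since $T$ is invertible, the states obtained from $\rho_{AB}^{\otimes n}$ by applying one Kraus operator on $A^{\otimes n}$ are exactly the outputs of $\id\otimes\Phi^{\otimes n}$ on pure inputs. By \cite{DW05}, the one-way distillable entanglement is the regularized maximum, over instruments on $A^{\otimes n}$ with one Kraus operator per outcome, of the average coherent information. It therefore vanishes when $\Q(\Phi)=0$. If $\Q(\Phi)>0$, some Kraus operator produces a state with positive coherent information. A multiple of it can be completed to an instrument by rank-one Kraus operators, whose outcomes have zero coherent information. Now apply Theorem~\ref{thm:main}.
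\end{proof}

\subsection{Transpose degradable channels}

It was asked in \cite{SD22a} whether transpose degradability differs from degradability. Examples separating the two are now known \cite{ZW26b,UHE26,Hir26}. Our results show that the separation occurs on a set of positive measure, for instance for $d=b=4$ and $k=7$.

\begin{corollary}\label{cor:transpose}
Let $\Phi$ be Haar-random of type $(d,b,k)$ with $d+b-1\leq k<db/2$. With positive probability, $\Phi_c$ is transpose degradable but not degradable.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:generic}, almost every channel in the open set of Proposition~\ref{prop:open} satisfies (S). If such a channel were anti-degradable, then $\cE_{1/2,\dim R}\otimes\Phi$ would be anti-degradable as well. This contradicts Lemma~\ref{lem:private}.
\end{proof}

\subsection{Typical channels that need many uses}

Theorem~\ref{thm:many} asks for a coherent information that is exactly zero. Approximate entropy estimates do not give this, because the effect behind Eq.~\eqref{eq:SD} can produce arbitrarily small positive values near pure inputs. The following lemma excludes such values, with a constant that does not depend on any dimension.

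\begin{lemma}\label{lem:flat}
Let $\Lambda$ be a channel with output space $\M D$. If $D\,\|\Lambda(\rho)-\iden/D\|_2^2\leq1/36$ for every state $\rho$, then $\Q^{(1)}(\Lambda)=0$.
\end{lemma}

To apply it to tensor powers, we need a bound that holds for all entangled inputs, with the \emph{same} random channel in every factor. Let $\M b^0$ denote the traceless matrices in $\M b$.

\begin{lemma}\label{lem:random}
Fix $b\geq24$ and $s\in\mathbb N$, and let $\Phi$ be Haar-random of type $(2k,b,k)$. With probability tending to one as $k\to\infty$,
\[
\big\|(\Phi^*)^{\otimes s}(H)\big\|\leq(13s/b)^s\,\|H\|_2\qquad\text{for all }H\in(\M b^0)^{\otimes s}.
\]
\end{lemma}

These lemmas are proved in the Methods sections~\ref{meth:flat} and~\ref{meth:random}.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Since $k\leq k_*(2k,b)$, the capacity is almost surely positive by Theorem~\ref{thm:main}. Suppose that the bound of Lemma~\ref{lem:random} holds for $s=1,\ldots,n$, and let $\omega=\Phi^{\otimes n}(\rho)$ for any state $\rho$. The orthogonal splitting $\M b=\mathbb C\iden\oplus\M b^0$ decomposes $\omega$ into orthogonal terms
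\[
\omega=\sum_{I\subseteq\{1,\ldots,n\}}\omega_I\otimes(\iden/b)^{\otimes I^c},\qquad\omega_I\in(\M b^0)^{\otimes I},\qquad\omega_\emptyset=1 .
\]
If $|I|=s\geq1$, then $\|\omega_I\|_2^2=\Tr[(\omega_I\otimes\iden)\,\omega]\leq\|(\Phi^*)^{\otimes s}(\omega_I)\|$. Hence $\|\omega_I\|_2\leq(13s/b)^s$. Using $\binom ns\leq(\mathrm en/s)^s$ and $s\leq n$, we get
\[
b^n\big\|\omega-\iden/b^n\big\|_2^2\leq\sum_{s=1}^n\binom ns\Big(\frac{169s^2}{b}\Big)^s\leq\sum_{s\geq1}\Big(\frac{460n^2}{b}\Big)^s\leq\frac{0.023}{0.977}<\frac1{36}.
\]
Lemma~\ref{lem:flat} gives $\Q^{(1)}(\Phi^{\otimes n})=0$. The same follows for fewer copies, by appending pure inputs.
\end{proof}

\subsection{The kernel test on many copies}

By Eq.~\eqref{eq:SD}, every tensor power of a zero-capacity channel passes the kernel test. One of the open problems of \cite{SD22a} asks for channels whose tensor powers pass up to some level and fail beyond it. The channels of Theorem~\ref{thm:many} have this property.

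\begin{theorem}\label{thm:hierarchy}
Fix $n$ and $b\geq20000\,n^2$, and let $\Phi$ be Haar-random of type $(2k,b,k)$. With probability tending to one as $k\to\infty$, there is a finite $m\geq n$, depending on $\Phi$, such that $\Phi^{\otimes j}$ passes the kernel test if and only if $j\leq m$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:many} and Eq.~\eqref{eq:SD}, with probability tending to one the test is passed for all $j\leq n$. Appending the same pure state to $\proj\psi$ and to $\sigma$ changes neither trace in Eq.~\eqref{eq:SD}. So a failure at one level persists at all higher levels. It remains to show that, almost surely, some level fails.

Write $G=\sum_{\beta=0}^{b-1}\ket\beta\otimes X_\beta$, where the $X_\beta$ are independent $k\times2k$ Gaussian matrices. Almost surely $\ker X_0$ has dimension $k$, and $X_1$ maps it onto $E$. Let $\tau$ be a state with support $T^{-1}\ker X_0$. Then $\Phi(\tau)\ket0=0$, and $\Phi_c(\tau)$ is invertible. Thus $\Phi_c(\iden/d)\leq C\,\Phi_c(\tau)$ for some constant $C$. Also $c:=\bra0\Phi(\iden/d)\ket0>0$, since $X_0\neq0$.

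Let $\psi',\phi'\in\CC d\otimes A$ purify $\tau$ and $\iden/d$. Since $\Q(\Phi)>0$ almost surely, (F2) gives an isometry $U:\CC d\to A^{\otimes l}$ for which the environment's channel is $\delta$-close to one with a constant output $\theta$. Put $\psi=(U\otimes\iden)\psi'$ and $\phi=(U\otimes\iden)\phi'$. On these inputs to $l+1$ copies, the environment's states are within $\delta$ in trace norm of $\theta\otimes\Phi_c(\tau)$ and $\theta\otimes\Phi_c(\iden/d)$, respectively. Therefore
\[
\Tr\big[K^c_\psi\,\Phi_c^{\otimes(l+1)}(\proj\phi)\big]\leq\delta+C\Tr\big[K_\psi^c\,(\theta\otimes\Phi_c(\tau))\big]\leq(1+C)\delta .
\]
On the receiver's side, the last marginal of the output of $\psi$ is exactly $\Phi(\tau)$. Hence $K_\psi\geq\iden\otimes\proj0$, and $\Tr[K_\psi\Phi^{\otimes(l+1)}(\proj\phi)]\geq c$. The test fails once $\delta<c/(1+C)$.
\end{proof}

\section{Discussion}

We have determined all triples of dimensions for which a Haar-random channel almost surely has positive quantum capacity, and shown that they are the same for the private capacity (Theorem~\ref{thm:main}). The threshold is symmetric in the input and output dimensions. Apart from a shift by one when either of them is two, it is the largest environment for which a dimension count forces some output to be singular. This supports the view of \cite{SD22a} that kernels and dimensions govern positivity. However, the kernels of one copy may only become useful in a long code, and in some dimensions this happens for typical channels (Theorems~\ref{thm:many} and~\ref{thm:hierarchy}).

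The following questions remain open.
\begin{itemize}
\item How likely is zero capacity just above the threshold? For example, does its probability tend to one when $d=\dout\to\infty$ and $\denv=3d$?
\item How large is the capacity of a typical channel with $\dout\leq\denv\leq k_*$? Our three coding steps were not designed to give good rates.
\item In the setting of Theorem~\ref{thm:many}, the number of copies needed is at least of order $\sqrt{\dout}$. What is its true order? Is it also unbounded for $d=\dout\to\infty$ and $\denv=2d-2$?
\end{itemize}

\section{Methods}

\subsection{Simulating an erasure channel}\label{meth:erasure}

\begin{proof}[Proof of Lemma~\ref{lem:erasure}]
By (H), there are unit vectors $\psi,\phi\in A$ and $v,w\in B$ with $\Phi(\proj\psi)\ket w=0$ and $c:=\bra w\Phi(\kb\phi\psi)\ket v\neq0$. Subtracting a multiple of $\psi$ from $\phi$ does not change $c$. After normalizing, we may therefore assume $\phi\perp\psi$. Put $\Psi=V\psi$ and $L=\kb vw$. Then
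\begin{equation}\label{eq:lower}
(\bra w\otimes\iden)\Psi=0\qquad\text{and}\qquad(L\otimes\iden)V\phi=c\,\Psi+\Psi',\quad\text{where }\Psi'\perp\Psi\text{ and }\|\Psi'\|\leq1 .
\end{equation}
We show that $q=|c|^2$ has the required property.

Take $DN$ copies of $\Phi$, divided into groups $I_1,\ldots,I_D$ of size $N$. Let $\phi^{(i)}$ be the product vector with $\phi$ at site $i$ and $\psi$ elsewhere. These vectors are orthonormal, so
\[
U\ket j=N^{-1/2}\sum_{i\in I_j}\phi^{(i)}
\]
defines an isometry. On $B^{\otimes DN}$, let $\Pi_i$ be the projection that acts as $\proj w$ at site $i$ and as $\iden-\proj w$ at every other site. The $\Pi_i$ are mutually orthogonal. With $L_i$ denoting $L$ at site $i$, define
\[
M=N^{-1/2}\sum_{j=1}^D\sum_{i\in I_j}\ket j\otimes L_i\Pi_i\;:\;B^{\otimes DN}\to\CC D\otimes B^{\otimes DN}.
\]
The Cauchy--Schwarz inequality gives $\|M\xi\|^2\leq\sum_i\|\Pi_i\xi\|^2\leq\|\xi\|^2$. Hence
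\[
\mathcal D(Y)=\Tr_{B^{\otimes DN}}(MYM^\dagger)\oplus\Tr[(\iden-M^\dagger M)Y]\,\proj\perp
\]
is a channel.

By Eq.~\eqref{eq:lower}, the operator $L_i\Pi_i$ annihilates $V^{\otimes DN}\phi^{(i')}$ unless $i'=i$. For $i'=i$, it yields $c\Psi+\Psi'$ at site $i$ and $\Psi$ elsewhere. The terms with $\Psi'$ at different sites are orthogonal. Thus
\[
(M\otimes\iden)V^{\otimes DN}U\ket j=\ket j\otimes\big(c\,\Psi^{\otimes DN}+r_j\big),\qquad\|r_j\|\leq N^{-1/2}.
\]
The first block of the simulated channel therefore sends $\kb j{j'}$ to $(|c|^2+O(N^{-1/2}))\kb j{j'}$. The second block is fixed by trace preservation. So the simulated channel converges to $\cE_{q,D}$ as $N\to\infty$.
\end{proof}

\subsection{Perturbation of the Holevo quantity}\label{meth:private}

The kernel test comes from the term of order $\epsilon\log(1/\epsilon)$ in the entropy of a perturbed state. That term cancels in a Holevo quantity, and we need the next one. As in \cite{SD22a}, we use Rellich's theorem \cite[Chapter 1]{Rel69}. It states that if $Y_0,Y_1$ are Hermitian and $P$ projects onto the eigenspace of an eigenvalue $\lambda$ of $Y_0$, then the eigenvalues of $Y_0+\epsilon Y_1$ near $\lambda$ are $\lambda+\epsilon y_j+O(\epsilon^2)$. Here the $y_j$ are the eigenvalues of $PY_1P$ on the range of $P$.

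\begin{lemma}\label{lem:holevo}
Let $\alpha,\beta_+,\beta_-$ be states, and let $K$ project onto $\ker\alpha$. As $\epsilon\downarrow0$,
\[
\chi\big((1-\epsilon)\alpha+\epsilon\beta_+,\,(1-\epsilon)\alpha+\epsilon\beta_-\big)=\epsilon\,\chi(K\beta_+K,K\beta_-K)+o(\epsilon).
\]
\end{lemma}
\begin{proof}
For a state $\beta$, apply Rellich's theorem to $\alpha+\epsilon(\beta-\alpha)$. The eigenvalues near the positive eigenvalues of $\alpha$ contribute $S(\alpha)+\epsilon\,\ell(\beta)+O(\epsilon^2)$ to the entropy. The function $\ell$ is affine, since it is a linear combination of the traces $\Tr[P(\beta-\alpha)]$. The remaining eigenvalues are $\epsilon(y_j+O(\epsilon))$, where the $y_j$ are the eigenvalues of $K\beta K$ on $\ker\alpha$. Hence
\[
S\big((1-\epsilon)\alpha+\epsilon\beta\big)=S(\alpha)+\epsilon\,\ell(\beta)+\epsilon\log(1/\epsilon)\Tr(K\beta)+\epsilon\,S(K\beta K)+o(\epsilon).
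\]
Use this for $\beta_+$, $\beta_-$ and their average. The affine terms cancel.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:private}]
Replacing $X$ by $X-\Tr(X)\sigma$ does not change the two compressions in (S), so we may assume $\Tr X=0$. After rescaling $X$, the operators $\tau_\pm=\iden/\dim(R\otimes A)\pm X$ are states. We use the equiprobable inputs $\rho_\pm=(1-\epsilon)\sigma+\epsilon\tau_\pm$.

By (S) and Lemma~\ref{lem:holevo}, their Holevo quantity after $\id\otimes\Phi$ is $c\,\epsilon+o(\epsilon)$ with $c>0$. After $\id\otimes\Phi_c$ it is $o(\epsilon)$. With probability $q$, the receiver of $\cE_{q,\dim R}\otimes\Phi$ obtains the output of $\id\otimes\Phi$ and knows this. The receiver's Holevo quantity is therefore at least $qc\,\epsilon+o(\epsilon)$. The complement $\cE_{1-q,\dim R}\otimes\Phi_c$ is a post-processing of $\id\otimes\Phi_c$, so its Holevo quantity is $o(\epsilon)$. The difference is positive for small $\epsilon$.
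\end{proof}

\subsection{From private to coherent information}\label{meth:shield}

In the language of private states \cite{HHHO05}, the register $F$ below is the sender's shield. As in \cite{CEM15}, we arrange that any one of many shields suffices.

\begin{proof}[Proof of Lemma~\ref{lem:shield}]
Choose $N$ with $(1-q)^N\leq1/20$, and put $\delta=1/(20N)$. Take $n,\rho_0,\rho_1$ from (F1). Purify $\rho_0$ and $\rho_1$ to vectors $\xi_0$ and $\xi_1$ whose marginals on the purifying space $F=\CC D$ have orthogonal supports. The vectors $\xi_\pm=(\xi_0\pm\xi_1)/\sqrt2$ are orthonormal. Encode a qubit by $\ket\pm\mapsto\xi_\pm^{\otimes N}$, and send each copy of $F$ through an erasure channel.

In the computational basis, this encoding reads
\[
\ket z\longmapsto2^{-(N-1)/2}\sum_{z_1\oplus\cdots\oplus z_N=z}\xi_{z_1}\otimes\cdots\otimes\xi_{z_N}.
\]
Discarding the registers $F$ leaves a mixture of the states $\rho_{z_1}\otimes\cdots\otimes\rho_{z_N}$ of parity $z$. By decoding each $z_i$, the receiver finds $z$ with error at most $N\delta\leq1/10$.

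For the other basis, let $\omega_\pm=(\id_F\otimes\Lambda^{\otimes n})(\proj{\xi_\pm})$. Both states are purified by the environment. Uhlmann's theorem and the orthogonality on $F$ give
\[
\big\|\sqrt{\omega_+}\sqrt{\omega_-}\big\|_1=\big\|\Lambda_c^{\otimes n}(\Tr_F\kb{\xi_+}{\xi_-})\big\|_1=\tfrac12\big\|\Lambda_c^{\otimes n}(\rho_0-\rho_1)\big\|_1\leq\delta/2 .
\]
By the Fuchs--van de Graaf inequality, $\omega_+$ and $\omega_-$ can be distinguished with average error at most $\delta$. The receiver holds a copy of $\omega_\pm$ unless all $N$ registers $F$ are erased. The average error in this basis is thus at most $\delta+(1-q)^N\leq1/10$. By (F3), the coherent information is at least $1-2h(1/10)>0$.
\end{proof}

\subsection{Spaces of arrays}\label{meth:arrays}

\begin{proof}[Proof of Lemma~\ref{lem:arrays}]
For $\kappa=(\kappa_1,\ldots,\kappa_k)$ and $u=(u_1,\ldots,u_k)\in R^k$, let $t_\kappa(u)=\sum_iu_i\otimes\kappa_i$. This is the array whose row $\alpha$ is $\sum_i\langle\alpha|u_i\rangle\kappa_i$. If the $\kappa_i$ are independent, then $t_\kappa$ is a bijection onto the arrays with all rows in $\cK$. The space $\cK^{(2)}$ is invariant under transposition of arrays, so it is the direct sum of its symmetric and antisymmetric parts. Hence
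\[
\dim\cK^{(2)}=\dim\ker\Theta^+_\kappa+\dim\ker\Theta^-_\kappa,\qquad\text{where }\Theta_\kappa^\pm(u):=t_\kappa(u)\mp t_\kappa(u)^\top .
\]
The maps $\Theta^\pm_\kappa$ depend linearly on $\kappa$. Each kernel therefore has its minimal dimension outside a proper algebraic set. It suffices to show that the two minima add up to less than $k$.

Write $b=2r$ or $b=2r+1$. Let $U_0\subseteq A$ be a subspace of dimension at most $d/2$, with $U_0=\{0\}$ if $b$ is even. Choose invertible, non-scalar matrices $M_1,\ldots,M_r\in\M d$ such that
\[
M_iM_j-M_jM_i\text{ is invertible for }i\neq j,\qquad\text{and}\qquad M_iU_0\cap U_0=\{0\}\text{ for all }i .
\]
Each requirement defines a non-empty Zariski-open set, so they can all be met at once. (The clock and shift matrices have an invertible commutator.) For subspaces $U_1,\ldots,U_r\subseteq A$, put
\[
\cK=\{(x_1,M_1x_1,\ldots,x_r,M_rx_r,x_0):x_i\in U_i\},
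\]
where the last entry is omitted if $b$ is even. Then $\dim\cK=\sum_{i=0}^r\dim U_i$.

Divide an array in $\cK^{(2)}$ into blocks accordingly. For $i,j\geq1$, the row and column conditions force block $(i,j)$ to be
\[
\begin{pmatrix}x&M_jx\\M_ix&M_jM_ix\end{pmatrix}\qquad\text{with }M_jM_ix=M_iM_jx .
\]
This block vanishes for $i\neq j$. For $i=j$ it is symmetric, and the only constraints are $x\in U_i$ and $M_ix\in U_i$. If $b$ is odd, blocks $(i,0)$ and $(0,i)$ consist of two vectors $x$ and $M_ix$ that both lie in $U_0$, so they vanish. The corner entry is an arbitrary vector in $U_0$. Thus all arrays in $\cK^{(2)}$ are block diagonal and symmetric, and
\begin{equation}\label{eq:count}
\dim\cK^{(2)}=\dim U_0+\sum_{i=1}^r\dim(U_i\cap M_i^{-1}U_i).
\end{equation}

\smallskip\noindent\textbf{Case 1.} $k\leq\lfloor db/2\rfloor-1$.\\
We can choose the dimensions of the $U_i$ to add up to $k$, with $1\leq\dim U_1\leq d-1$. Since $M_1$ is not scalar, we can take $U_1$ not invariant under $M_1$. Then Eq.~\eqref{eq:count} gives $\dim\cK^{(2)}<k$.

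\smallskip\noindent\textbf{Case 2.} $d$ and $b$ are odd, and $k=(db-1)/2$.\\
Take $U_i=A$ for $i\geq1$ and $\dim U_0=(d-1)/2\geq1$. Let $\kappa$ be a basis of $\cK$. Then $\ker\Theta^-_\kappa=\{0\}$ and $\dim\ker\Theta^+_\kappa=k$. It remains to show that the rank of $\Theta^+_\kappa$ is not maximal. We use a first-order argument of the kind that goes back to Flanders \cite{Fla62}.

The rank of $\Theta^+_\kappa$ is $k(b-1)$, while the antisymmetric arrays have the larger dimension $db(b-1)/2$. So there is an antisymmetric array $t_0\neq0$ orthogonal to the image of $\Theta_\kappa^+$. Suppose that the rank is maximal. Then, for every $\kappa'$, the map $\Theta^+_{\kappa'}$ sends $\ker\Theta^+_\kappa$ into the image of $\Theta^+_\kappa$. Otherwise $\Theta^+_\kappa+\epsilon\Theta^+_{\kappa'}$ would have larger rank for small $\epsilon\neq0$. Hence
\[
0=\big\langle t_0,\Theta^+_{\kappa'}(u)\big\rangle=2\Big\langle t_0,\sum_iu_i\otimes\kappa_i'\Big\rangle\qquad\text{for all }\kappa'\text{ and all }u\in\ker\Theta_\kappa^+ .
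\]
We claim that the components $u_i$ of the elements of $\ker\Theta^+_\kappa$ span $R$. If a functional $(c_1,\ldots,c_b)$ annihilates them all, then $\sum_\alpha c_\alpha t_{\alpha\beta}=0$ for every $t\in\cK^{(2)}$ and every $\beta$. The diagonal blocks give $c_{2i-1}x+c_{2i}M_ix=0$ for all $x\in A$, and $c_bx_0=0$ for all $x_0\in U_0$. Since the $M_i$ are not scalar and $U_0\neq\{0\}$, all $c_\alpha$ vanish. This proves the claim. It follows that $t_0$ is orthogonal to every array, which is a contradiction.
\end{proof}

\subsection{Open sets of channels with zero capacity}\label{meth:open}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
We treat the two statements in turn.

\smallskip\noindent\textbf{Case 1.} $k\geq d+b-1$.\\
We start from the Hankel matrices, whose orthogonal complement is a standard example of a subspace without product vectors \cite{Par04}. Let $0\leq\alpha<d$ and $0\leq\beta<b$, and put $\nu_\alpha=\sum_\beta(\alpha+\beta)!$. Define
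\[
A_i=\sqrt{i!}\sum_{\alpha+\beta=i}\nu_\alpha^{-1/2}\kb\beta\alpha,\qquad0\leq i<k,
\]
so that $A_i=0$ for $i>d+b-2$. Then $\sum_iA_i^\dagger A_i=\iden$. Call the resulting isometry and channels $V^0$, $\Phi^0$ and $\Phi_c^0$. The linear map $\Phi_c^0$ is injective, because of the polynomial identity
\[
\sum_{i,j}\Phi_c^0(X)_{ij}\frac{x^iy^j}{\sqrt{i!\,j!}}=\Big(\sum_\beta(xy)^\beta\Big)\Big(\sum_{\alpha,\alpha'}X_{\alpha\alpha'}\frac{x^\alpha y^{\alpha'}}{\sqrt{\nu_\alpha\nu_{\alpha'}}}\Big).
\]

For $z\in\mathbb C$, define
\[
\bra{e_z}=\sum_{i=0}^{d+b-2}\frac{z^i}{\sqrt{i!}}\bra i,\qquad\bra{x_z}=\sum_\alpha\frac{z^\alpha}{\sqrt{\nu_\alpha}}\bra\alpha,\qquad\ket{y_z}=\sum_\beta z^\beta\ket\beta .
\]
Let $\gamma$ be the standard complex Gaussian measure. Then $P:=\int\proj{e_z}\,d\gamma(z)$ is the projection onto the first $d+b-1$ basis vectors of $E$. Also $(\iden\otimes\bra{e_z})V^0=\kb{y_z}{x_z}$. Consequently,
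\[
\Phi^0(X)=\int\bra{x_z}X\ket{x_z}\,\proj{y_z}\,d\gamma(z)\qquad\text{and}\qquad\bra{e_z}\Phi_c^0(X)\ket{e_z}=\|y_z\|^2\bra{x_z}X\ket{x_z}.
\]
So $\top\circ\Phi^0=\cN^0\circ\Phi_c^0$ for the channel
\[
\cN^0(Y)=\int\bra{e_z}Y\ket{e_z}\,\frac{\proj{\bar y_z}}{\|y_z\|^2}\,d\gamma(z)+\Tr[(\iden-P)Y]\,\frac{\iden}{b}.
\]

The Choi matrix of $\cN^0$ is positive \emph{definite}. Indeed, the entries of $\kb{\bar y_z}{e_z}$ are non-zero multiples of the linearly independent functions $\bar z^\beta z^i$. Hence the first term has a Choi matrix with support $B\otimes\operatorname{range}P$. The second term covers the orthogonal complement.

Now let $V$ be any isometry close to $V^0$. Then $\Phi_c$ is still injective, and we can define
\[
\cN=\cN^0+(\top\circ\Phi-\cN^0\circ\Phi_c)\circ(\Phi_c^*\circ\Phi_c)^{-1}\circ\Phi_c^* .
\]
By construction, $\cN\circ\Phi_c=\top\circ\Phi$. The map $\cN$ preserves Hermiticity. It also preserves the trace, since $\top\circ\Phi-\cN^0\circ\Phi_c$ has traceless outputs. Finally, $\cN\to\cN^0$ as $V\to V^0$, so its Choi matrix is positive definite in a neighbourhood of $V^0$. In that neighbourhood $\cN$ is a channel, and $\Phi$ is transpose anti-degradable.

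\smallskip\noindent\textbf{Case 2.} $\min\{d,b\}=2$ and $k=\max\{d,b\}$.\\
We adapt the Gram matrix argument of \cite{WP07}. Consider the operators
\[
G=\sum_{j=1}^k(\ket{y_j}\otimes\ket{z_j})\bra{x_j},\qquad x_j\in A,\quad y_j\in B,\quad z_j\in E .
\]
Here an operator $A\to B\otimes E$ is a tensor of format $2\times k\times k$, that is, a pair of $k\times k$ matrices. Almost every such pair can be made diagonal by common left and right multiplications, and so has the displayed form. By Sard's theorem, the polynomial map from the parameters to $G$ has a surjective differential at some point. It then has one on a dense open set of parameters. Hence the image of any non-empty open set of parameters has non-empty interior.

Start with orthonormal $z_j$, with all $y_j$ equal to one unit vector, and with $x_j$ spanning $A$. For all nearby parameters, the $z_j$ form a basis and $G$ is injective. Moreover, the Hermitian matrix with entries $\langle z_j|z_l\rangle/\langle y_j|y_l\rangle$ is positive definite, so it is the Gram matrix of some vectors $g_j$. Then $z_j\mapsto y_j\otimes g_j$ defines an isometry on $E$. Applying it to $V=GT$ gives $\sum_j(\ket{y_j}\otimes\ket{y_j}\otimes\ket{g_j})\bra{x_j}T$, which is symmetric in the two copies of $B$. The channel of $V$ is therefore anti-degradable. By the polar decomposition, $G\mapsto GT$ is an open map onto the isometries. This gives the required open set.
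\end{proof}

\subsection{Channels with nearly maximally mixed outputs}\label{meth:flat}

The proof uses the principle that the complement of a forgetful channel keeps orthogonal inputs distinguishable \cite{HW12}. We need it at the level of kernels.

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Put $\eta=1/6$, and write $\Lambda(\psi)$ for $\Lambda(\proj\psi)$. For a unit vector $\psi$, the states $\Lambda(\psi)$ and $\Lambda_c(\psi)$ have the same non-zero spectrum. Hence $\Tr[\Lambda_c(\psi)^2]\leq(1+\eta^2)/D$. For orthonormal $\psi,\phi$, apply the hypothesis to $(\psi+\mathrm e^{i\theta}\phi)/\sqrt2$ and average over $\theta$. This gives the inequality in
\begin{equation}\label{eq:overlap}
\Tr[\Lambda_c(\psi)\Lambda_c(\phi)]=\|\Lambda(\kb\psi\phi)\|_2^2\leq2\eta^2/D .
\end{equation}
The equality follows by writing the images of $\psi$ and $\phi$ under the Stinespring isometry as matrices.

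We prove $I_c(\rho;\Lambda)\leq0$ by induction on the rank of $\rho$. It is zero for pure states. Let $\rho$ be mixed, with largest eigenvalue $1-\epsilon$. Expanding $\rho$ in its eigenvectors, the two bounds above give
\[
D\Tr[\Lambda_c(\rho)^2]\leq\Tr(\rho^2)+2\eta^2\leq1-\epsilon+2\eta^2 .
\]
If $\epsilon\geq2\eta^2$, then $S[\Lambda_c(\rho)]\geq-\log\Tr[\Lambda_c(\rho)^2]\geq\log D\geq S[\Lambda(\rho)]$, and we are done.

Suppose now that $\epsilon<2\eta^2=1/18$. Write $\rho=(1-\epsilon)\proj\psi+\epsilon\sigma$, where $\sigma$ has smaller rank and is supported on $\psi^\perp$. Let $\chi_B$ and $\chi_E$ be the Holevo quantities of this two-element ensemble after $\Lambda$ and $\Lambda_c$. By the induction hypothesis,
\[
I_c(\rho;\Lambda)=\epsilon I_c(\sigma;\Lambda)+\chi_B-\chi_E\leq\chi_B-\chi_E .
\]
Every output of $\Lambda$ is within $\eta$ of $\iden/D$ in trace norm. So (F4) gives $\chi_B\leq h(\epsilon)/6$.

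To bound $\chi_E$, split the support projection of $\Lambda_c(\psi)$ as $P_1+P_2$, where $P_1$ corresponds to the eigenvalues that are at least $1/(2D)$. Then $P_1\leq2D\Lambda_c(\psi)$. Each eigenvalue belonging to $P_2$ contributes at least $1/(4D^2)$ to $\|\Lambda(\psi)-\iden/D\|_2^2$, so $\Tr P_2\leq4\eta^2D$. For a unit vector $\phi\perp\psi$, Eq.~\eqref{eq:overlap} and the Cauchy--Schwarz inequality yield
\[
\Tr[(P_1+P_2)\Lambda_c(\phi)]\leq4\eta^2+2\eta\sqrt{1+\eta^2}<\tfrac12 .
\]
Thus $p:=\Tr[K_\psi^c\Lambda_c(\sigma)]>1/2$, where $K_\psi^c=\iden-P_1-P_2$. Measuring this projection gives
\[
\chi_E\geq h(\epsilon p)-\epsilon h(p)\geq p\,h(\epsilon)-\epsilon\geq h(\epsilon)/4 .
\]
Here we used the concavity of $h$ and the bound $h(\epsilon)\geq\epsilon\log(1/\epsilon)\geq4\epsilon$. Hence $\chi_E>\chi_B$.
\end{proof}

\subsection{Tensor powers of a random channel}\label{meth:random}

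We use the following consequence of a theorem of Chen, Garza-Vargas and van Handel.

\begin{theorem}[{\cite[Theorem 1.1]{CGV24}}]\label{thm:strong}
Fix $\epsilon>0$, a degree, and a number of variables. Let $P_k$ be non-commutative polynomials of at most that degree in those variables, with matrix coefficients whose size is at most polynomial in $k$. Let $\mathbf g_k$ be a family of independent normalized $k\times k$ GUE matrices, and let $\mathbf s$ be a free semicircular family. Then $\|P_k(\mathbf g_k)\|\leq(1+\epsilon)\|P_k(\mathbf s)\|$ with probability tending to one, uniformly in the coefficients.
\end{theorem}

The first step below is a Gaussian version of the Haagerup-type inequality for products used by Collins and Youn \cite{CY22}. The second step passes from independent factors to identical ones.

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Write $G=\sum_\beta\ket\beta\otimes X_\beta$, where the $k\times2k$ matrices $X_\beta$ have entries of variance $1/k$. For $X=(X_\beta)_\beta$ and $Y\in\M b$, let
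\[
\Gamma_X(Y)=\sum_{\alpha,\beta}Y_{\alpha\beta}X_\alpha^\dagger X_\beta,\qquad\text{so that}\qquad\Phi^*(Y)=T\,\Gamma_X(Y)\,T .
\]
The smallest singular value of $G$ converges in probability to $\sqrt b-\sqrt2$ \cite{BS10}. Since $b\geq24$, we have $\|T\|^2\leq2/b$ with probability tending to one. We also use that each moment of $\|X_\beta\|$ is bounded uniformly in $k$. Below, $o(1)$ denotes a term that tends to zero in probability. Fix $H\in(\M b^0)^{\otimes s}$.

\smallskip\noindent\textbf{Step 1.} Let $X^{(1)},\ldots,X^{(s)}$ be independent copies of $X$, and put $Z=(\Gamma_{X^{(1)}}\otimes\cdots\otimes\Gamma_{X^{(s)}})(H)$. We claim that
\begin{equation}\label{eq:independent}
\|Z\|\leq6^s\|H\|_2+o(1).
\end{equation}
First consider deterministic matrices $C_{\alpha\beta}$, of size polynomial in $k$, with $\sum_\alpha C_{\alpha\alpha}=0$. Put $\Delta=(\sum_{\alpha,\beta}\|C_{\alpha\beta}\|^2)^{1/2}$. Split each $X_\alpha$ into two square matrices $X_{\alpha1}$ and $X_{\alpha2}$. Then $\sum X_\alpha^\dagger X_\beta\otimes C_{\alpha\beta}$ is a $2\times2$ block matrix with blocks $\sum X_{\alpha i}^\dagger X_{\beta j}\otimes C_{\alpha\beta}$.

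Each square matrix is a complex combination of two independent GUE matrices. In Theorem~\ref{thm:strong}, they therefore correspond to free circular elements $c_\mu=\ell_\mu+\tilde\ell_\mu^{\,*}$, indexed by $\mu=(\alpha,i)$. Here the creation operators $\ell_\mu,\tilde\ell_\mu$ are isometries with mutually orthogonal ranges. Thus
\[
c_\mu^*c_\nu=\delta_{\mu\nu}+\tilde\ell_\mu\ell_\nu+\ell_\mu^*\tilde\ell_\nu^{\,*}+\tilde\ell_\mu\tilde\ell_\nu^{\,*}.
\]
In each block the constant term cancels, because $\sum_\alpha C_{\alpha\alpha}=0$. The other three sums have norms $\|\sum C_{\alpha\beta}^\dagger C_{\alpha\beta}\|^{1/2}$, $\|\sum C_{\alpha\beta}C_{\alpha\beta}^\dagger\|^{1/2}$ and $\|\sum\kb\alpha\beta\otimes C_{\alpha\beta}\|$. Each of these is at most $\Delta$. The norm of a $2\times2$ block matrix is at most twice the largest norm of a block. So Theorem~\ref{thm:strong} gives
\[
\Big\|\sum_{\alpha,\beta}X_\alpha^\dagger X_\beta\otimes C_{\alpha\beta}\Big\|\leq(6+o(1))\,\Delta,
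\]
uniformly in the $C_{\alpha\beta}$.

Now write $H=\sum\kb\alpha\beta\otimes H_{\alpha\beta}$. Then $H_{\alpha\beta}\in(\M b^0)^{\otimes(s-1)}$, $\sum_\alpha H_{\alpha\alpha}=0$ and $\sum\|H_{\alpha\beta}\|_2^2=\|H\|_2^2$. Condition on $X^{(2)},\ldots,X^{(s)}$, and take $C_{\alpha\beta}=(\Gamma_{X^{(2)}}\otimes\cdots\otimes\Gamma_{X^{(s)}})(H_{\alpha\beta})$. Eq.~\eqref{eq:independent} follows by induction on $s$.

\smallskip\noindent\textbf{Step 2.} Realize $X$ as $s^{-1/2}\sum_lX^{(l)}$, and put $W^{(l)}=X^{(l)}-s^{-1/2}X$. The $W^{(l)}$ are jointly complex Gaussian and independent of $X$. Corresponding entries of $W^{(l)}$ and $W^{(l')}$ have covariance $(\delta_{ll'}-1/s)/k$, and all other covariances vanish. We claim that
\begin{equation}\label{eq:wick}
\big\|\mathbb E[Z\mid X]-s^{-s}\,\Gamma_X^{\otimes s}(H)\big\|=o(1).
\end{equation}
Substitute $X^{(l)}=s^{-1/2}X+W^{(l)}$ in $Z$, and average over the $W^{(l)}$ using Wick's formula. The term without any $W$ is $s^{-s}\Gamma_X^{\otimes s}(H)$. Every other term has $p\geq1$ pairs. Each pair joins a matrix $W^{(l)\dagger}_\alpha$ in factor $l$ to a matrix $W_\beta^{(l')}$ in factor $l'$. If some pair has $l=l'$, the term contains the trace of $H$ over factor $l$, and so it vanishes.

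Otherwise, each pair contributes a scalar of modulus at most $1/k$. It identifies the summed $E$-indices of factors $l$ and $l'$, and it identifies the row index of factor $l$ with the column index of factor $l'$. The pairs link the $s$ factors into paths and cycles. Summing over the $E$-index of a path produces a matrix $X_\alpha^\dagger X_\beta$. Summing over that of a cycle produces the number $k$. Each cycle has at least two pairs, so there are at most $p-1$ cycles. For each entry of $H$, the term is therefore $O(1/k)$ times a permutation of the tensor factors, times a tensor product of identities and matrices $X_\alpha^\dagger X_\beta$. The number of terms does not depend on $k$. This proves Eq.~\eqref{eq:wick}.

\smallskip\noindent\textbf{Step 3.} The second moment of $\|Z\|$ is bounded uniformly in $k$. So Eq.~\eqref{eq:independent} implies $\mathbb E(\|Z\|-6^s\|H\|_2)_+\to0$. Conditional Jensen's inequality and Eq.~\eqref{eq:wick} now give
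\[
\|\Gamma_X^{\otimes s}(H)\|\leq(6s)^s\|H\|_2+o(1).
\]
Apply this to a finite $(1/20)$-net of the unit sphere of $(\M b^0)^{\otimes s}$, which does not depend on $k$. Since $20/19<13/12$, with probability tending to one we have $\|\Gamma_X^{\otimes s}(H)\|\leq(13s/2)^s\|H\|_2$ for all $H$ at once. Multiplying by $\|T\|^{2s}\leq(2/b)^s$ completes the proof.
\end{proof}

\end{document}
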